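# COVERING THE POINTS OF A SLAB WITH FIXED SIZE SQUARES: FASTER ALGORITHMS AND CONDITIONAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Suppose that $n$ points lie in a horizontal slab of height $h$ and must be covered by the fewest orthogonal unit squares. For $h\le1$, sorting and a greedy scan suffice. We ask how tall the slab can be before the problem becomes harder than sorting. We give an exact $O(n\log n)$ time algorithm for $h\le2$. It yields an $O(n\log n)$ time algorithm with approximation bound $3/2$ for arbitrary planar point sets, improving the bound of 2. For fixed $h>2$ and $l=\lceil h\rceil$, we solve the problem in $n^{2l-3}\log^{O(l)}n$ time. We also show that, under the Strong Exponential Time Hypothesis, it cannot be solved in $O(n^{2l-4-\varepsilon})$ time. Under that hypothesis, near-linear time is therefore possible exactly when $h\le2$.

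**KEYWORDS:** covering by squares, slab problem, approximation algorithms, dynamic programming, conditional lower bounds.

## I. INTRODUCTION.

Given a set $P$ of $n$ points in the plane, the $CS_2$ problem asks for a smallest family of closed orthogonal unit squares whose union contains $P$. Its analogue in $d$ dimensions is $CS_d$. The *$h$-slab problem* is the restriction of $CS_2$ to points that lie in a horizontal slab of height $h$. We write $s$ for the size of an optimal cover.

The $CS_2$ problem is NP-hard [FPT], and the shifting method of Hochbaum and Maass [HM] gives an approximation scheme for it. Gonzalez [G] based his algorithms on slabs. He solved the 1-slab problem in $O(n\log s)$ time, obtaining approximation bound 2 for $CS_2$ and $2^{d-1}$ for $CS_d$. For a fixed integer $l$ he solved the $l$-slab problem by dynamic programming, obtaining the bound $1+1/l$. He states the time as $O(n^{4l})$ in the plane, and his formula for general $d$ specializes to $O(n^{4l-1})$. Thus doubling the height of the slab raises the time from near-linear to $n^7$.

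The factor 2 recurs in later work ([CM], [LL]), and we know of no near-linear time algorithm with a smaller bound. Chan and Mahmood [CM] give $n^{O(1/\varepsilon)}$ time schemes for more general piercing problems, and Bhore and Chan [BC] give fast constant factor algorithms for fat objects. Covers with at most five squares can be found in near-linear time [SW]. Marx [M] showed that the exponent of an approximation scheme must depend on $\varepsilon$, unless FPT = W[1]; see [CKO] for lower bounds under Gap-ETH. Those hardness results concern the growth of the exponent, and do not determine the cost of any particular height.

We ask how much of the jump after height one is necessary. Table I summarizes the answer. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) [IP]: for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time.

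Table I. Time needed to solve the slab problem exactly, for fixed height.

| height | algorithm in [G] | this paper | impossible under SETH |
|---|---|---|---|
| $1<h\le2$ | $O(n^7)$ | $O(n\log n)$ | |
| $2<h\le3$ | $O(n^{11})$ | $n^3\log^{O(1)}n$ | $O(n^{2-\varepsilon})$ |
| $l-1<h\le l$, $l\ge3$ | $O(n^{4l-1})$ | $n^{2l-3}\log^{O(l)}n$ | $O(n^{2l-4-\varepsilon})$ |

Anchoring squares at input points and discarding dominated partial covers are ideas from [G]. Dynamic programming over polygonal cuts of a slab was used for independent sets by Agarwal, van Kreveld and Suri [AKS]. Our reduction stores numbers in small displacements of squares, in the spirit of [M]. It carries an assignment along parallel tracks while testing one clause at a time, as in [LMS].

Section II treats height two and the $3/2$ approximation. Section III treats larger heights, and section IV proves the lower bound.

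## II. SLABS OF HEIGHT TWO.

### (A) BANDS, RAILS AND BLOCKS.

These definitions apply to any integer $l\ge2$. Assume that all points satisfy $0\le y\le l$. Sort them by first coordinate and identify them with $1,\dots,n$. Point $p$ is located at $(x_p,y_p)$. *Band* $b$, for $1\le b\le l$, consists of the points with $b-1\le y<b$. Band $l$ also includes those with $y=l$.

For $0\le u<n$, let $N(u)$ be the largest $p$ with $x_p\le x_{u+1}+1$. For $u\ge n$, let $N(u)=u+1$. The function $N$ is nondecreasing. Put $e_0=0$ and $e_{j+1}=N(e_j)$. *Block* $j$ consists of the integers in $(e_{j-1},e_j]$, and block 0 is $\{0\}$. If $u$ is in block $j$, then $[u,N(u)]$ lies within blocks $j$ and $j+1$. The points of one block can be covered by $l$ squares.

Fix an optimal cover whose squares lie inside the slab. For a square $S$, let $u(S)+1$ be its first point, and slide $S$ right until that point is on its left side. The *span* of $S$ is $(u(S),N(u(S))]$. Number the squares $S_1,\dots,S_s$ by nondecreasing $u$.

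*Rail* $i$, for $1\le i<l$, consists of the squares whose bottom side has height in $[i-1,i)$. Rail $l-1$ also includes those with bottom at $l-1$. A square of rail $i$ contains points only from bands $i$ and $i+1$.

For each point $p$, choose a rail with a square containing $p$. Among the squares of that rail whose spans contain $p$, the *owner* of $p$ is the lowest if $p$ is in the lower band of the rail, and the highest otherwise. Ties are broken by the numbering. The owner contains $p$.

We use optimality in the following form: the points owned by $k$ of the squares cannot be covered by fewer than $k$ squares. In particular every square owns a point, and at most $lw$ squares own only points from $w$ given blocks.

**Lemma 1:** Let $S$ precede $S'$ on the same rail. If they own points $p$ and $p'$, respectively, of the same band, then $p<p'$.

**Proof:** Otherwise $u(S)\le u(S')<p'<p\le N(u(S))\le N(u(S'))$. Both spans then contain both points. The rule for choosing owners prefers the same one of the two squares for both points, a contradiction. □

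### (B) THE 2-SLAB PROBLEM.

For $l=2$ there is one rail. A *pair* $(i,j)$ denotes the set of the first $i$ points of the lower band and the first $j$ points of the upper band.

Let $\rho$ be the largest first coordinate in this pair. Let $i_0$ and $j_0$ count its lower and upper points with $x<\rho-1$. For $t\in[0,1]$, let $I(t)$ be the rank, within its band, of the last lower point of the pair with $y<t$. Let $J(t)$ be the rank of the last upper point of the pair with $y>t+1$. A missing rank is 0.

We say that $(i,j)$ *follows* $(i',j')$ if, for some $t$,
$$i'\ge\max\{i_0,I(t)\}\quad\text{and}\quad j'\ge\max\{j_0,J(t)\}.$$
In that case the square $[\rho-1,\rho]\times[t,t+1]$ covers the points of $(i,j)$ that are not in $(i',j')$. The relation is preserved when $(i',j')$ grows or $(i,j)$ shrinks.

```
Algorithm TWO_SLAB(P)
 F_0 ← {(0,0)};  k ← 0;
 while P is not a pair in F_k do
   g_k ← maximum, over the pairs in F_k, of the block of the first missing point;
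   call a pair eligible if it has all points of blocks before g_k − 1
     and no point of blocks after g_k + 1;
   for each i, put in F_{k+1} the eligible pair (i,j) with largest j
     that follows a pair in F_k, if there is one;
   k ← k + 1;
 endwhile
 recover k squares by tracing the pairs back to F_0;
end of algorithm TWO_SLAB
```

**Lemma 2:** The algorithm outputs an optimal cover, and $g_k$ takes each value at most eight times.

**Proof:** Every pair in $F_k$ can be covered by $k$ squares, so the algorithm cannot stop with $k<s$.

By Lemma 1, the points owned by $S_1,\dots,S_k$ form a pair $\pi_k$. No point of $\pi_{k+1}$ is to the right of $S_{k+1}$. Taking $t$ to be the bottom of that square shows that $\pi_{k+1}$ follows $\pi_k$.

We show by induction that some pair in $F_k$ contains $\pi_k$. Suppose this holds for some $k<s$. Let $p$ be the first point missing from $\pi_k$, and let $z_k$ be its block. Then $g_k\ge z_k$. The owner of $p$ is $S_{k+1}$ or a later square, so $u(S_{k+1})<p$. Hence $\pi_{k+1}$ has no point after block $z_k+1$.

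If $g_k>z_k+1$, then $k$ squares cover $\pi_{k+1}$, contradicting optimality. Therefore $g_k\in\{z_k,z_k+1\}$, the pair $\pi_{k+1}$ is eligible, and the induction continues.

Finally, $S_{k+1}$ owns only points of blocks $z_k$ and $z_k+1$. Thus $z_k$ takes each value at most four times. □

**Lemma 3:** If blocks $g_k-3,\dots,g_k+1$ contain $m$ points, then $F_{k+1}$ can be computed in $O(m\log n)$ time.

**Proof:** Points before these blocks are more than one unit to the left of block $g_k-2$. They are counted by $i_0$ and $j_0$ for every eligible pair, so we may ignore them when defining $I$ and $J$. It then suffices to try $t=1$ and the heights of the lower points in the five blocks. Raising $t$ to the next such value leaves $I(t)$ unchanged and does not increase $J(t)$.

Let $\phi(i)$ be the largest $j'$ such that $(i',j')\in F_k$ for some $i'\ge i$, or $-1$ if there is none. Binary search evaluates $\phi$. Put $A(t)=\phi(I(t))$. The current pair follows a pair in $F_k$ exactly when $\phi(i_0)\ge j_0$ and some $t$ satisfies
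$$A(t)\ge j_0,\qquad J(t)\le\phi(i_0),\qquad A(t)-J(t)\ge0.$$
Both $A$ and $J$ are nonincreasing, so the first two conditions define an interval of values of $t$.

Keep the candidate values of $t$ at the leaves of a balanced tree. Each node stores the extrema of $A$ and $J$ and the maximum of $A-J$ below it. With lazy updates, assigning a constant to $A$ or to $J$ on an interval takes $O(\log n)$ time. So does the test above, including finding a witness.

Increasing $i$ by one assigns a constant to $A$ on a suffix. Increasing $j$ by one assigns a constant to $J$ on a prefix. The latter creates at most one run of equal values, deletes some runs, and shortens at most one. By recording the affected runs, we can undo $O(m)$ increases of $j$ in reverse order with $O(m)$ assignments in total.

Build the tree by such increases for the smallest eligible $i$ and the largest eligible $j$. If the current pair passes the test, record it and increase $i$. Otherwise decrease $j$. Stop when the pair is no longer eligible. By monotonicity this walk produces $F_{k+1}$, and it takes $O(m)$ steps. □

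**Theorem 1:** The 2-slab problem can be solved in $O(n\log n)$ time.

**Proof:** By Lemma 2, each point contributes to the value $m$ of Lemma 3 in a bounded number of iterations. □

### (C) THE APPROXIMATION ALGORITHM.

We apply shifting as in [HM] and [G]. For each $c\in\{0,\dots,l-1\}$, the lines $y\equiv c\pmod l$ divide the plane into half-open slabs of height $l$. A unit square meets two slabs for exactly one value of $c$, and one slab for the others. Solving every slab exactly and keeping the best $c$ therefore uses at most $(1+1/l)s$ squares.

**Theorem 2:** A cover for $CS_2$ with at most $3s/2$ squares can be found in $O(n\log n)$ time. For $CS_d$ with $d\ge2$, approximation bound $3\cdot2^{d-3}$ can be achieved in $O(dn+n\log n)$ time.

**Proof:** In the plane, use $l=2$ and Theorem 1. For $d>2$, first group the points by the integer parts of their last $d-2$ coordinates. As in [G], this takes $O(dn+n\log n)$ time. Each group is a planar instance, and a hypersquare meets at most $2^{d-2}$ groups. □

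## III. SLABS OF ARBITRARY FIXED HEIGHT.

The algorithm in [G] sweeps a vertical line and remembers up to $2l-1$ squares. We let the bands advance separately, so that one square per rail suffices. We also arrange that the two numbers describing such a square give the position of the sweep in one band.

### (A) SWEEPING AN OPTIMAL COVER.

The sweep described here is used only in the analysis. A *cut* is a vector $(\xi_1,\dots,\xi_l)$ of nonnegative integers. A point $p$ of band $b$ is *passed* if $p\le\xi_b$.

Consider the squares of rail $i$ in order. For a square $S$ and $b\in\{i,i+1\}$, let $\alpha_b$ be the larger of $u(S)$ and the value $\beta_b$ of the preceding square (0 if there is none). Let $\beta_b$ be the largest among $\alpha_b$ and the points that $S$ owns in band $b$. Induction and Lemma 1 give
$$u(S)\le\alpha_b\le\beta_b\le N(u(S))\le n,$$
and show that the points $S$ owns in band $b$ lie in $(\alpha_b,\beta_b]$.

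Name the two bands $O$ and $Z$ so that $\beta_Z\le\beta_O$. Put $\alpha=\min\{\alpha_O,\alpha_Z\}$. If $S$ owns points in $Z$, let its *anchor* $q$ be one of them farthest from the line $y=i$. Put $t(S)=y_q$ if $Z=i$, and $t(S)=y_q-1$ if $Z=i+1$. If $S$ owns no point in $Z$, put $q=\alpha_Z=\beta_Z$ and $t(S)=O-1$. In either case, all points owned by $S$ have heights in $[t(S),t(S)+1]$.

Each rail has a *schedule* that moves $(\xi_i,\xi_{i+1})$ from $(0,0)$ by a sequence of *legs*. A leg increases one coordinate, possibly by zero, and *holds* the other. The legs of $S$ lead from $(\alpha_i,\alpha_{i+1})$ to $(\beta_i,\beta_{i+1})$:

- If $\alpha_Z\le\alpha_O$, move $\xi_O$ to $\beta_O$, and then $\xi_Z$ to $\beta_Z$.
- Otherwise move $\xi_Z$ to $q$, then $\xi_O$ to $\beta_O$, and then $\xi_Z$ to $\beta_Z$.

The last leg always visits $\xi_Z=q$. Table II assigns a *right end* $r$ and a number $v$ to each leg. The numbers $v$ and $q$ determine the held value, $r$ and $t(S)$, up to a bounded number of choices.

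Table II. The legs of a square.

| leg | held value | $r$ | $v$ |
|---|---|---|---|
| first | $\alpha$ | $N(\alpha)$ | $\alpha$ |
| middle, if present | $q$ | $\beta_O$ | $\beta_O$ |
| last | $\beta_O$ | $\beta_O$ | $\beta_O$ |

Before, between and after the squares we use *idle* legs, each increasing a smallest coordinate by one. They reach the starting position of the next square, and they continue forever after the last square. Insert idle legs of length zero so that the bands alternate, starting with band $i$, and so that an idle leg precedes every square.

The larger of the two coordinates never exceeds $N$ of the smaller. In particular, they always lie in equal or adjacent blocks.

We merge the schedules with a token, initially in band 1. The invariant is that, when the token is in band $b$, every rail $i<b$ is on a leg moving $\xi_{i+1}$ and every rail $i\ge b$ is on a leg moving $\xi_i$. One step is as follows. If one of the rails $b-1$ and $b$ has completed its leg, one such rail begins its next leg and the token moves to the band of that leg. Otherwise $\xi_b$ increases by one.

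Both kinds of step preserve the invariant. Consequently, *every band other than the token's band is held by a rail*. No schedule has infinitely many consecutive legs of length zero, so some coordinate tends to infinity. Adjacent coordinates stay close, so all of them do.

A square is *born* when its first leg begins and *dies* when the leg after its last begins. In between it is *active*. Each point becomes passed while its owner is active. There are $2s$ births and deaths, which we call *events*, and they occur at distinct steps. *Phase* $k$ consists of the configurations after event $k-1$ and before event $k$.

### (B) STATES.

Let $\lambda(r)$ be the number of points with $x<x_r-1$. A *state* $\sigma$ consists of a cut, an integer cost $c$, and a pair $(r_i,t_i)$ for each of some rails, called its *used* rails. For a used rail we require
$$1\le r_i\le n,\qquad \lambda(r_i)\le\xi_b\le r_i\quad(b=i,i+1).\tag{1}$$

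The *strip* $H_i$ consists of the points $p\le r_i$ of bands $i$ and $i+1$ with $t_i\le y_p\le t_i+1$. Its *tip* consists of those with $p>\lambda(r_i)$. One square covers the tip. An unused rail has an empty strip. Let $C(\sigma)$ be the union of the passed points and the strips. By (1), it is also the union of the passed points and the tips.

We consider only states *coded* by $2l-2$ integers $v_i,q_i$ and a *pattern*. The pattern specifies:

- which rails are used;
- which of the $2l-2$ integers equals each $\xi_b$;
- for each used rail, a choice $r_i\in\{v_i,N(v_i)\}$ and a choice $t_i\in\{y_{q_i},\,y_{q_i}-1,\,i-1,\,i\}$.

For fixed $l$ the number of patterns is bounded. A *chain* is obtained by fixing the cost, the pattern and all the integers except $v_1$.

The values of $v_1$ satisfying (1) form an interval. Indeed, an inequality in which both sides depend on $v_1$ holds automatically, and every other inequality is monotone in $v_1$.

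Let $f_b$ be the first point of band $b$ outside $C(\sigma)$, or $\infty$ if there is none. A state $\sigma'$ of cost $c'\ge c$ *follows* $\sigma$ if at most $c'-c$ of its rails can be declared *new* so that:

**(F1)** For every other rail $i$ and each $b\in\{i,i+1\}$, the points of $H'_i$ in band $b$ either all belong to $H_i$ or are all less than $f_b$.

**(F2)** In each band $b$, every passed point of $\sigma'$ that lies in no tip of $\sigma'$ is less than $f_b$.

**Lemma 4:** If $\sigma'$ follows $\sigma$, then $c'-c$ squares cover $C(\sigma')\setminus C(\sigma)$. The relation is preserved by increasing $v_1$ in the chain of $\sigma$, or decreasing it in the chain of $\sigma'$.

**Proof:** By (F1) and (F2), the difference lies in the tips of the new rails.

Increasing $v_1$ in $\sigma$ can only enlarge its strips and the values $f_b$. Decreasing $v_1$ in $\sigma'$ shrinks its strips and its set of passed points. A point of a tip that remains passed also remains in that tip, because (1) keeps it at most $r_i$, and $\lambda(r_i)$ does not increase. □

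We now select a configuration $\mu_k$ in each phase and define a state $\sigma_k$. Its cut is that of $\mu_k$, and its cost $c_k$ is the number of births so far. A rail with an active square $S$ receives $(r,t(S))$ from Table II, apart from the modifications below. Every rail can then code its held value, so it remains to code the token's band. Let event $k$ occur on rail $i$.

1. If it is a birth, take the last configuration of the phase. Rail $i$ is idle and the token is in one of its bands. Its two integers code $\xi_i$ and $\xi_{i+1}$.

2. If it is the death of $S$, and the last leg of $S$ begins during the phase, take the first configuration on that leg with $\xi_Z=q$. The token is in $Z$, and $q$ codes its position.

3. If it is the death of $S$, and the last leg began earlier, let $R$ be the set of points owned by $S$ that become passed during the phase. They all lie in $Z$. If $R\ne\emptyset$, choose $w\in R$ farthest from $y=i$. Take the configuration just after $w$ is passed, and use $w$ in place of $q$, both to code $\xi_Z$ and to define $t_i$. If $R=\emptyset$, take the last configuration, leave rail $i$ unused, and code both its coordinates.

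Condition (1) holds because $\lambda(r)\le\alpha\le\xi_b\le\beta_O\le r$ for an active square. At most $l-1$ squares are active at once, so
$$(k-1)/2\le c_k\le(k+l)/2.\tag{2}$$
Let $\mu_0$ be the initial configuration. Let $\sigma_0$ have zero cut, zero cost and no used rails.

**Lemma 5:** For $0\le k<2s$, the state $\sigma_{k+1}$ follows $\sigma_k$. Moreover, $C(\sigma_{2s})=P$ and $c_{2s}=s$.

**Proof:** Every point that becomes passed during phase $k$ lies in a tip of $\sigma_k$. For an unmodified rail, the tip contains all points owned by its active square. In case 3 it contains $R$. Thus $C(\sigma_k)$ contains every point passed by the end of phase $k$. This gives the assertions about $\sigma_{2s}$, since the last event is a death.

The state $\sigma_1$ has no passed points and no used rails, so it follows $\sigma_0$. For $k\ge1$, declare the rail of event $k$ new if that event is a birth.

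A passed point of $\sigma_{k+1}$ outside its tips was passed by the end of phase $k$. So were all earlier points of its band. This proves (F2).

For (F1), consider a used rail of $\sigma_{k+1}$ that is not new. Its square was active in phase $k$ and survived event $k$, so it was not modified in $\sigma_k$. Its right end has not increased. Unless case 3 modifies it in $\sigma_{k+1}$, we have $H'_i\subseteq H_i$.

If case 3 does modify it, the part of $H'_i$ in $Z$ still lies in $H_i$, because $w$ is no farther from $y=i$ than $q$ is. The part in $O$ consists of points at most $\beta_O$. All such points of $O$ were passed before the last leg began, hence by the end of phase $k$. □

### (C) THE ALGORITHM.

For a set $F_k$ of states, let $g_k$ be the maximum, over $\sigma\in F_k$, of the block of the least positive integer outside $C(\sigma)$.

```
Algorithm SLAB(P, l)
 F_0 ← {σ_0};
 for k = 1, 2, ... do
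   W_k ← the integers in blocks at most 2l + 4 away from g_{k−1};
   for each chain with cost in [(k−1)/2, (k+l)/2] and fixed integers in W_k do
     put in F_k its state with largest v_1 in W_k that follows
       a state in F_{k−1}, if there is one;
   endfor
   if some σ in F_k has C(σ) = P and cost at most k/2 then
     trace σ back, output one square per new rail, and stop;
 endfor
end of algorithm SLAB
```

**Lemma 6:** The algorithm stops at $k=2s$ with an optimal cover. Each block belongs to $O(l^2)$ of the sets $W_k$.

**Proof:** By Lemma 4, the set $C(\sigma)$ of a stored state can be covered by as many squares as its cost. Hence the algorithm cannot stop before $k=2s$.

We prove by induction that $F_k$ contains $\sigma_k$ or a later state of its chain. By Lemmas 4 and 5 and (2), it suffices to show that the integers coding $\sigma_{k+1}$ belong to $W_{k+1}$.

Let $z_k$ be the block of the smallest coordinate at $\mu_k$. All coordinates lie in blocks $z_k,\dots,z_k+l-1$. The integers coding $\sigma_k$, and the points owned by squares active at $\mu_k$, lie in blocks $z_k-1,\dots,z_k+l$. We claim that, for $k<2s$,
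$$z_k\le z_{k+1}\le z_k+l+3,\qquad z_k\le g_k\le z_k+2l+3.\tag{3}$$

Coordinates never decrease, so $z_k\le z_{k+1}$. Some square has not died at $\mu_{k+1}$, so the smallest coordinate there is at most $n$. Suppose $z_{k+1}\ge z_k+l+4$, and take points in blocks $z_k+l$ and $z_k+l+2$. Their owners are distinct. Neither point is passed at $\mu_k$. At $\mu_{k+1}$ both are passed, and both are too far back for their owners to be active. Thus two squares died between these configurations, although at most one event lies between them. This proves the first half of (3).

The induction hypothesis gives $g_k\ge z_k$. For the upper bound we may assume $g_k>z_k+l+2$. The points in blocks strictly between $z_k+l$ and $g_k-1$ have at least $(g_k-z_k-l-2)/2$ owners. None of these is among the $c_k$ squares born by $\mu_k$. Both groups of squares own only points before block $g_k$, and a stored state covers all those points at cost at most $(k+l)/2$. Optimality and (2) give
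$$\frac{k-1}{2}+\frac{g_k-z_k-l-2}{2}\le\frac{k+l}{2},$$
which completes (3).

The integers coding $\sigma_{k+1}$ therefore lie in blocks $g_k-2l-4,\dots,g_k+2l+3$, as required. Lemma 5 now shows that the algorithm stops at $k=2s$ with cost $s$.

For $1\le k<2s$, the square of event $k$ is active at $\mu_k$ or at $\mu_{k+1}$. By (3), it owns only points within $O(l)$ blocks of $g_k$. Only $O(l^2)$ squares own all their points within $O(l)$ blocks of a given block, and each square has two events. This proves the last assertion. □

We use the standard range tree bound [BCKO]. A set of $m$ vectors of fixed dimension $\delta$ can be preprocessed in $O(m\log^\delta m)$ time so that, in $O(\log^\delta m)$ time, one can find a vector in a query box that is extreme in a given coordinate.

**Theorem 3:** For every fixed integer $l\ge2$, the $l$-slab problem can be solved in $n^{2l-3}\log^{O(l)}n$ time. The same time suffices for approximation bound $1+1/l$ for $CS_2$.

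**Proof:** Represent each state of $F_{k-1}$ by its $O(l)$ numbers $c,f_b,r_i,t_i$. For a candidate $\sigma'$, find in each band the last passed point outside the tips. Also find the extreme indices and heights of each strip within each band. Each of these quantities, and each $f_b$, requires a bounded number of range queries on $P$.

Conditions (F1) and (F2) are now Boolean combinations of comparisons between a number of $\sigma$ and a number of $\sigma'$. For fixed $l$, whether $\sigma'$ follows a state of $F_{k-1}$ is thus decided by a bounded number of range queries in dimension $O(l)$.

There are $O(|W_k|^{2l-3})$ chains, and Lemma 4 permits binary search along each. By Lemma 6, $\sum_k|W_k|=O(n)$. The time bound follows, and section II(C) gives the approximation. □

## IV. LOWER BOUND.

Fix $l\ge3$. We simulate a small register machine with $l-1$ rows of squares. Each square stores two numbers, its horizontal and vertical displacements. Of the $2l-2$ numbers in a column, $K=2l-3$ represent registers. The remaining one lets registers move between rows and interact.

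### (A) A REGISTER MACHINE.

Each of the $l-1$ rows has an $x$-slot and a $y$-slot, written in that order. The registers $R_0,\dots,R_{K-1}$ occupy all slots except one vacant $y$-slot, initially in row 1. There are four instructions. The last three act on rows $i$ and $i+1$.

- MAP applies a specified nondecreasing integer function to each register. The run *fails* if a result is negative.
- UP changes the arrangement $(C,\emptyset),(A,B)$ to $(A,C),(B,\emptyset)$.
- DOWN changes $(A,C),(B,\emptyset)$ to $(A,\emptyset),(B,C)$.
- CHOOSE performs UP and then DOWN, and adds one to either $A$ or $C$, at the run's choice. It is used only when both are even.

A *transfer* doubles $A$ and $C$, executes CHOOSE, and applies $A\leftarrow\lfloor(A-1)/2\rfloor$ and $C\leftarrow\lceil C/2\rceil$. It either leaves the values unchanged or moves one unit from $A$ to $C$.

Three successive transfers act from $A$ to $C$, from $B$ to $A$, and from $C$ to $B$, and restore the arrangement. Six transfers can therefore move a unit between any two of these registers.

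A *round* first performs six transfers and UP, for $i=1,\dots,l-2$. It then performs DOWN and six transfers, for $i=l-2,\dots,1$. Consecutive triples of registers intersect, and each register belongs to a triple in each half. A round can thus move a unit from any register to any other, or change no value. It always preserves the sum, and it contains fewer than $Q-1$ transfers, where $Q=12l$.

Given a CNF formula with $\nu$ variables, divide the variables into $K-1$ groups of size at most $\lceil\nu/(K-1)\rceil$. For $g\ge1$, the low-order bits of $R_g$ represent an assignment to group $g$. Let $2^m$ be the least power of two that is at least $K2^{\lceil\nu/(K-1)\rceil}$. The program is:

1. Set $R_0=1$ and all other registers to zero. Perform a round.
2. Repeat $m$ times: double every register, and perform $K$ rounds.
3. For each clause, do the following test. Set $R_g\leftarrow QR_g+\chi_g$, where $\chi_g=1$ if $g\ge1$ and the assignment in $R_g$ satisfies the clause, and $\chi_g=0$ otherwise. Perform a round. Set $R_0\leftarrow\lfloor(R_0-1)/Q\rfloor$ and $R_g\leftarrow\lfloor R_g/Q\rfloor$ for $g\ge1$.
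4. Repeat $m$ times: perform $K$ rounds, and halve every register, rounding down.
5. Perform a round and subtract one from $R_0$.

All the functions used are nondecreasing.

**Lemma 7:** Some run does not fail if and only if the formula is satisfiable.

**Proof:** A nonnegative vector with even sum can be made entirely even by at most $K$ unit moves, pairing its odd entries. Thus step 4 can take any nonnegative vector of sum $2^m$ to one of sum 1. Reversing the moves shows that steps 1 and 2 can produce any such vector.

Given a satisfying assignment, produce its encoding, with the balance in $R_0$. In each clause test, move a unit to $R_0$ from a register with $\chi_g=1$. The test restores the vector, and steps 4 and 5 then succeed.

Conversely, consider a run that does not fail. Its sum is $2^m$ before step 3, and must be at least $2^m$ after it. No register increases over a whole clause test, since it gains less than $Q$ between the multiplication and the division. Hence the vector is the same before and after every test. If its assignment violated a clause, that test would leave a sum of at most $(Q2^m-1)/Q<2^m$. □

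Put $M=2(Q2^m+K)+4$. Until a run fails, every register value $R$ satisfies $2\le R+2\le M-1$. We will represent $R$ by the number $R+2$.

### (B) A RIGID ARRAY OF SQUARES.

The array has $l-1$ rows and $T$ columns. *Seam* $j$ separates columns $j$ and $j+1$. *Corner* $(i,j)$ lies on this seam, among the squares
$$SW=(i,j),\quad SE=(i,j+1),\quad NW=(i+1,j),\quad NE=(i+1,j+1).$$
At the boundary of the array some of these squares are absent.

Insert an identity MAP after every instruction, and allocate seams in program order. A MAP receives two ordinary seams. An UP on rows $i,i+1$ receives one seam, whose corner between these rows is a *drop*. A DOWN receives an ordinary seam, followed by a seam whose corresponding corner is a *lift*. A CHOOSE receives the three seams of an UP and a DOWN. Drops and lifts are the *special* corners. Two consecutive seams contain at most one of them.

Put $U=M+2$ and define the *levels*
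$$a_{ij}=-U(3i+2j+\kappa_{ij}),\qquad b_{ij}=U(3j+i-\kappa'_{ij}).$$
Here $\kappa_{ij}=1$ if $(i,j)$ is the $SE$ square of a special corner, $\kappa'_{ij}=1$ if it is the $NE$ square of one, and these terms are otherwise zero. At every corner,
$$a_{NE}<a_{NW}\le a_{SE}<a_{SW},\qquad b_{SW}\le b_{NW}<b_{SE}\le b_{NE}.\tag{4}$$
Unequal levels differ by at least $U$. Each of $a_{NW}=a_{SE}$ and $b_{SE}=b_{NE}$ holds exactly at the special corners. The equality $b_{SW}=b_{NW}$ holds only immediately to the right of a special corner, and hence never at one.

Let $E=U(3T+3l+3)$, and let $G\ge100E$ be even. We use integer points and squares of side $G-1$, and rescale at the end. We may then assume that each square covers $G$ consecutive integers along each axis. We say that square $(i,j)$ has *offsets* $X,Y$ if it covers
$$[Gj+X,\ G(j+1)+X)\times[Gi+Y,\ G(i+1)+Y).$$
Its *values* are $x=X-a_{ij}$ and $y=Y-b_{ij}$. An array is *regular* if all its values lie in $[0,M]$.

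At corner $(i,j)$ we use local coordinates $(\xi,\eta)$ with origin $(G(j+1),G(i+1))$. Suppose that all offsets are at most $2E$ in absolute value. A point with $|\xi|,|\eta|\le E$ can then be covered only by the four adjacent squares, as follows:
$$\begin{array}{ll}
SW:\ \xi<X_{SW},\ \eta<Y_{SW};&\qquad SE:\ \xi\ge X_{SE},\ \eta<Y_{SE};\\
NW:\ \xi<X_{NW},\ \eta\ge Y_{NW};&\qquad NE:\ \xi\ge X_{NE},\ \eta\ge Y_{NE}.
\end{array}\tag{5}$$

Put $L_j=Gj+E+j$ and $L'_j=L_j+G-3E$. For each square $S=(i,j)$, introduce three *keys*, $(L_j,L_i)$, $(L'_j,L_i)$ and $(L_j,L'_i)$. Also introduce four *pins*:

- $(Gj+G/2,\ Gi+b_S+M)$;
- $(Gj+G/2,\ G(i+1)+b_S-1)$;
- the local point $(a_S+M,\ b_S-1)$ at the corner where $S$ is $SE$;
- the local point $(a_S-1,\ b_S+M)$ at the corner where $S$ is $NW$.

**Lemma 8:** Every regular array covers the keys and pins. Every cover of them by at most $(l-1)T$ squares is a regular array.

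**Proof:** In a regular array, each square covers its own keys and pins.

For the converse, two keys of the same kind cannot share a square. So each square contains exactly one key of each kind, and each key is in exactly one square. The square containing $(L_j,L_i)$ must contain $(L'_j,L_i)$ or $(L'_{j-1},L_i)$. Induction on $j$ excludes the latter. In the same way it contains $(L_j,L'_i)$. Call it square $(i,j)$. Its offsets are at most $2E$ in absolute value, so (5) applies.

The first pin can be covered only by $S$ or the square below it. Since $b_{ij}$ is nondecreasing in $i$, induction from the bottom row shows that $S$ covers it, so $Y_S\le b_S+M$. Induction from the top row, using the second pin, gives $Y_S\ge b_S$.

By these bounds and (4), neither $SW$ nor $NE$ covers a pin of the third or fourth kind. For the third pin, induction from the left gives $X_{NW}\le a_{NW}+M\le a_S+M$. Thus $S$ covers it, and $X_S\le a_S+M$. For the fourth, induction from the right gives $X_{SE}\ge a_{SE}\ge a_S$. Thus $S$ covers it, and $X_S\ge a_S$. □

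### (C) THE SIMULATION.

From now on the array is regular, and $v$ ranges over $0,\dots,M$.

*Staircases.* Let $\gamma:\{0,\dots,M\}\to\{-1,\dots,M\}$ be nondecreasing. The *first staircase* at a corner consists of the points $(a_{SE}+\gamma(v),\ b_{SW}+v)$.

By (4) and (5), $NE$ covers none of them. Neither does $NW$, because $a_{NW}<a_{SE}$ or $b_{SW}<b_{NW}$. Point $v$ is covered by $SW$ exactly when $v<y_{SW}$, and by $SE$ exactly when $\gamma(v)\ge x_{SE}$. The staircase is therefore covered exactly when
$$x_{SE}\le\gamma(y_{SW}).$$

The *second staircase*, used only at nonspecial corners, consists of the points $(a_{NW}+v,\ b_{NE}+\gamma(v))$. They are above $SW$ and to the left of $SE$. Point $v$ is covered exactly when $v<x_{NW}$ or $\gamma(v)\ge y_{NE}$. This staircase is covered exactly when
$$y_{NE}\le\gamma(x_{NW}).$$

Along every seam we place each staircase whose two squares exist, except that we omit both at a drop and the second at a lift. An ordinary seam exchanges the two slots of each row, so two such seams restore them.

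We take $\gamma$ to be the identity, except for register slots in the first seam of a MAP. There, to apply a function $\varphi$, we use
$$\gamma(v)=\begin{cases}-1&\text{if }v<2\text{ or }\varphi(v-2)<0,\\ \min\{M,\ \varphi(v-2)+2\}&\text{otherwise.}\end{cases}$$

*Special corners.* Write $a=a_{NW}=a_{SE}$ and $b=b_{SE}=b_{NE}$. By (4) and (5), a point $(a+\xi,\ b+\eta)$ with $0\le\xi\le M$ and $-1\le\eta\le M$ is covered exactly when
$$\xi<x_{NW},\quad\text{or}\quad\eta\ge y_{NE},\quad\text{or}\quad(\xi\ge x_{SE}\text{ and }\eta<y_{SE}).\tag{6}$$

At a drop we place the points with $(\xi,\eta)=(v,-1)$. They are covered exactly when $x_{SE}\le x_{NW}$. This carries $A$ to the lower row and leaves $y_{NE}$ vacant, as UP requires.

At a lift we place the points with $(\xi,\eta)=(M,v)$. They are covered exactly when $y_{NE}\le y_{SE}$. After the ordinary seam of DOWN, the two rows hold $(C,A),(\emptyset,B)$. The staircases of the next seam put $A$ in $x_{SE}$, $C$ in $y_{SE}$ and $B$ in $x_{NE}$. The lift copies $C$ to $y_{NE}$, and we then regard $y_{SE}$ as vacant, as DOWN requires.

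Within a CHOOSE we alter the points with even $v$. At the drop we use $(v,0)$, and at the lift we use $(M-1,v)$. By (6), covering the drop now implies
$$x_{SE}\le x_{NW}+1,\quad\text{and}\quad x_{SE}\le x_{NW}\text{ unless }y_{NE}=0.\tag{7}$$
Covering the lift implies
$$y_{NE}\le y_{SE}+1,\quad\text{and}\quad y_{NE}\le y_{SE}\text{ unless }x_{NW}=M.\tag{8}$$

Conversely, when $y_{SE}\ge1$, the drop is covered if $x_{SE}=x_{NW}$. It is also covered if $x_{NW}$ is even, $x_{SE}=x_{NW}+1$ and $y_{NE}=0$. When $x_{SE}\le M-1$, the lift is covered if $y_{NE}=y_{SE}$. It is also covered if $y_{SE}$ is even, $y_{NE}=y_{SE}+1$ and $x_{NW}=M$.

**Lemma 9:** All the points can be covered by $(l-1)T$ squares if and only if some run does not fail.

**Proof:** Given such a run, start with zero registers and give each register's slot the value $R+2$. At a lift, $y_{SE}$ holds the value of $C$ that is being copied. Give the other vacant slots the value zero, with one exception. When a CHOOSE adds to $C$, give the value $M$ to $y_{NE}$ at its drop and to $x_{NW}$ at its lift. These two slots are joined by an identity staircase in the intervening seam.

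The array is regular and every staircase is covered. All register slots lie in $[2,M-1]$, so the special corners are covered as well.

Conversely, a cover is a regular array by Lemma 8. Consider the run in which a CHOOSE adds to $A$ if $y_{NE}=0$ at its drop, and to $C$ otherwise. We claim that the run does not fail, and that after each instruction the slot of every register $R$ has value at most $R+2$.

This holds after the first instruction, which is a constant MAP. UP and DOWN preserve it.

For a later MAP, let $v\le R+2$ be the incoming value. The outgoing value is nonnegative, so $\gamma(v)\ne-1$. Therefore $0\le\varphi(v-2)\le\varphi(R)$. The run does not fail, and the outgoing value is at most $\varphi(R)+2$.

For a CHOOSE with $y_{NE}=0$ at the drop, the intervening staircase forces $x_{NW}=0$ at the lift. By (7) and (8), the value for $A$ gains at most one and the value for $C$ gains nothing. If $y_{NE}>0$, the value for $A$ gains nothing and the value for $C$ gains at most one. This proves the claim. □

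**Theorem 4:** Let $h>2$ be fixed and let $l=\lceil h\rceil$. Assuming SETH, there is no $\varepsilon>0$ for which the $h$-slab problem can be solved in $O(n^{2l-4-\varepsilon})$ time.

**Proof:** After division by $G-1$, the points lie in a slab of height at most $((l-1)G+2E)/(G-1)$. Since $h>l-1$, this is at most $h$ when $G$ is a sufficiently large constant multiple of $E$.

For a $k$-CNF formula, $T$ is polynomial in $\nu$ and $M=O(2^{\nu/(2l-4)})$. There are $n=O(TM)$ points. Their coordinates have $O(\nu)$ bits, and they can be generated in $n\,\nu^{O(1)}$ time.

We may assume $\varepsilon\le1$. By Lemmas 7 and 9, the supposed algorithm would decide satisfiability in $2^{(1-\varepsilon/(2l-4))\nu}\nu^{O(1)}$ time for every fixed $k$, contradicting SETH. □

## V. DISCUSSION.

Assuming SETH, Theorems 1 and 4 answer our question. The slab problem can be solved in sorting time up to height two, and it has no $O(n^{2-\varepsilon})$ time algorithm at any greater fixed height. The results extend to orthogonal rectangles of one fixed size by scaling the axes.

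For $h>2$ we have not determined the exponent exactly. Under SETH it lies between $2\lceil h\rceil-4$ and $2\lceil h\rceil-3$. The algorithm allows all $2l-2$ numbers of a state to vary, whereas the reduction keeps one slot vacant. The first open case is whether height three can be solved in nearly quadratic time.

The lower bound concerns exact solutions. Under SETH, it rules out improving on $3/2$ in near-linear time by solving taller slabs exactly. It leaves open whether another method can do so.
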